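# The Oracle Property for Sparse Additive Exposure Interactions with Many Weak Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong heredity can be imposed on an additive model by writing each exposure interaction as a multiple of its main effect. Bhatnagar et al. (2023) gave an oracle property for this model in fixed dimension. We allow $p$ covariates, $m$ basis functions per covariate and $s$ active covariates, with $s(m+\log p)=o(n)$. We assume Gaussian errors, an exact basis expansion, sparse eigenvalue bounds, bounded multipliers, and detectable exposure and interaction effects. Our estimator is randomized and selects main effects by exhaustive search. Once the signal-to-noise ratio of each active main effect is of larger order than $m+\log p$, it selects the true model and estimates every linear contrast with the Fisher variance. This ratio may be far smaller than the number of interactions, a regime in which least squares on the true model can fail. We also treat weaker main effects of comparable size, down to any diverging multiple of the selection threshold $\sqrt{m\log p}+\log p$. There, for all but an $e^{-m}$ fraction of coefficient directions, contrasts of the multipliers remain asymptotically normal with an explicit larger variance. A minimax bound shows that an inflation of the variance is unavoidable.

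**Keywords:** gene-environment interaction; strong heredity; oracle property; high-dimensional data.

## 1. Introduction

An environmental exposure may modify the effects of many covariates, each of which is only just detectable. Inference on a combined effect is then difficult, because biases that are harmless for one coefficient add up over many. We study when an analyst can still do as well as the Fisher information of the true model suggests, and what is possible when the effects are too weak for that.

### 1.1. A sparse additive interaction model

Let $Y\in\mathbb R^n$ be the response, $X_E\in\mathbb R^n$ the exposure, and $\Psi_j$ the $n\times m$ basis matrix of covariate $j$. The design is fixed. The strong heredity model of Bhatnagar et al. (2023) is

$$Y=\beta_0\mathbf 1+\beta_EX_E+\sum_{j=1}^p\Psi_j\theta_j+\sum_{j=1}^pc_j(X_E\circ\Psi_j)\theta_j+\varepsilon,\qquad c_j=\gamma_j\beta_E. \tag{1}$$

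We take $\varepsilon\sim N(0,\sigma^2\mathrm{Id})$ with $\sigma$ unknown, so that least squares is maximum likelihood. We call the $c_j$ *multipliers*, and set $\gamma_j=0$ when $\theta_j=0$ or $\beta_E=0$. Write

$$S=\{j:\theta_j\ne0\},\qquad J=\{j:c_j\neq0\}\subseteq S,\qquad s=|S|,\qquad q=|J|.$$

Signal strength is measured by

$$\mu_j^2=\frac{n\|\theta_j\|^2}{\sigma^2},\qquad M_j^2=\frac{\mu_j^4}{\mu_j^2+m}.$$

Thus $M_j^2\gg\log p$ is the same as $\mu_j^2\gg\sqrt{m\log p}+\log p$. Our procedure is scale equivariant, so we write all formulas in units where $\sigma^2=n$. Then $\mu_j=\|\theta_j\|$.

### 1.2. The oracle property

For fixed $p$, $m$ and coefficients, Theorems 1 and 2 of Bhatnagar et al. (2023) state that a local minimizer of their penalized criterion, `sail`, removes the inactive terms and is asymptotically normal with the inverse Fisher information as covariance. They assume that the full information matrix is positive definite. This fails whenever some $\theta_j=0$, since the likelihood is then free of $\gamma_j$.

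We do not use that assumption, and we let all dimensions and coefficients vary with $n$. Under the design and signal conditions of Section 3, we obtain three results.

1. The oracle property holds for every contrast when $\min_{S}\mu_j^2\gg m+\log p$. The number of interactions may be any $o(n/(m+\log p))$.
2. Selection remains consistent when $\min_S M_j^2\gg\log p$, and order $\log p$ is necessary. For main effects of comparable size and almost all coefficient directions, contrasts of the multipliers remain asymptotically normal in this whole range. The number of interactions is again not restricted further.
3. When the $\mu_j^2$ are of order $m$ or smaller, no estimator attains the Fisher variance uniformly. Our lower bound is attained exactly if $\min_J M_j^2\gg\min(m,q)$, or if the covariate blocks are orthogonal.

### 1.3. Toy example

The first result cannot be obtained by showing that a penalized fit is close to least squares on the true model. Take $m=1$ and $p=s=q$, with orthogonal columns of squared length $n$. Let $\theta_j=\mu$ and $c_j=1$, where $\log s\ll\mu^2\ll s\ll n$.

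Least squares gives $\hat c_j=(\mu+\xi_j')/(\mu+\xi_j)$, with independent standard normal $\xi_j,\xi_j'$. Hence

$$\hat c_j-1=\frac{\xi'_j-\xi_j}{\mu}-\frac{(\xi'_j-\xi_j)\xi_j}{\mu^2}+\frac{(\xi'_j-\xi_j)\xi_j^2}{\mu^2(\mu+\xi_j)}.$$

Since $\max_j|\xi_j|=o_P(\mu)$, the three terms sum over $j$ to $O_P(\sqrt s/\mu)$, $(1+o_P(1))s/\mu^2$ and $O_P(s/\mu^3)$. The Fisher variance of $\sum_jc_j$ is $2s/\mu^2$. The standardized error is therefore $(1+o_P(1))\sqrt{s/2}/\mu$, which diverges. For our estimator it converges to $N(0,1)$.

### 1.4. Related work

The product parametrization is due to Choi, Li and Zhu (2010), whose analysis follows Fan and Li (2001). For general likelihoods with $d$ parameters, Fan and Peng (2004) obtain normality when $d^5=o(n)$. High-dimensional results with freely varying interaction coefficients include Ma et al. (2015), Zhao and Leng (2016) and Zhang (2024). In those models the true predictor is linear in its parameters, so the bias in Section 1.3 does not arise.

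The group selection threshold is known in the Gaussian matrix model (Butucea et al., 2023). Our Theorem 1 is a supporting result that gives the same order for correlated designs with unknown variance.

Model (1) has the structure of an instrumental variables problem, and we borrow several ideas from that literature. The orthogonalized score is that of Kleibergen (2005). The form of the additional variance term is that of Newey and Windmeijer (2009), who consider a fixed number of parameters. Gaussian priors on instrument coefficients appear in Chamberlain and Imbens (2004), and efficiency under rotation invariance is studied by Chioda and Jansson (2009). Our pilot truncates the unbiased ratio of Andrews and Armstrong (2017), who also split data by adding Gaussian noise. Independent pilots are used for bias reduction by Newey and Robins (2018) and Koltchinskii and Li (2023).

Our contribution is efficient inference when the number of multipliers exceeds the information available on each of them, so that $q/\min_JM_j^2$ may diverge.

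Section 2 defines the estimator, Section 3 states its properties, and Section 4 discusses limitations. Proofs are in Appendix A.

## 2. Computation

### 2.1. The profile score

For a set $S'$, let $X_{S'}$ have columns $\mathbf 1$, $X_E$, $(\Psi_j)_{j\in S'}$ and $(X_E\circ\Psi_j)_{j\in S'}$. Let $\mathrm{RSS}(S')$ be its residual sum of squares.

The unconstrained least squares coefficient on $X_S$ is a Gaussian vector $Z=(T,V)$ with covariance $\Omega=(X_S^\top X_S/n)^{-1}$. Here $T$ estimates $\phi=(\beta_0,\beta_E,\theta)$, where $\theta=(\theta_j)_{j\in S}$, and $V$ estimates $(c_j\theta_j)_{j\in S}$. Let $P$ be the coordinate projection with $P\phi=\theta$, and put $U=PT$.

From now on $c\in\mathbb R^J$. For $a\in\mathbb R^J$, let $A_a$ be the diagonal matrix on $\mathbb R^{sm}$ that multiplies block $j\in J$ by $a_j$ and the other blocks by zero. Define the $sm\times q$ matrix $\mathcal D(x)$ by $\mathcal D(x)a=A_ax$. Put

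$$\begin{aligned}
R(a)&=V-A_aU,& W(a)&=\{\operatorname{Cov}R(a)\}^{-1},\\
B(a)&=\operatorname{Cov}(T,R(a))W(a),& \Delta(a)&=\operatorname{Cov}\{T-B(a)R(a)\}.
\end{aligned}$$

Also put $\Lambda(a)=E\{\mathcal D(P\zeta)^\top W(a)\mathcal D(P\zeta)\}$, where $\zeta\sim N(0,\Delta(a))$. The matrices $W,B,\Delta,\Lambda$ are known functions of $a$ and the design. An omitted argument means $a=c$. Finally, let

$$\mathcal I=\mathcal D(\theta)^\top W\mathcal D(\theta),\qquad G=B\mathcal D(\theta).$$

The vector $R(c)$ has mean zero and is independent of $T-BR(c)$. In these coordinates, the Fisher information of the true model is the quadratic form

$$(d\phi-G\,dc)^\top\Delta^{-1}(d\phi-G\,dc)+dc^\top\mathcal I\,dc.$$

For a contrast $\psi=u^\top\phi+v^\top c$, put $w=v+G^\top u$ and $\alpha=\mathcal I^{-1}w$. Its Fisher variance $\mathcal V_0$ and its corrected variance $\mathcal V$ are

$$\mathcal V_0=u^\top\Delta u+\alpha^\top\mathcal I\alpha,\qquad \mathcal V=\mathcal V_0+\alpha^\top\Lambda\alpha. \tag{2}$$

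The profile score for the multipliers is $\mathcal D(P\{T-B(a)R(a)\})^\top W(a)R(a)$. The argument $a$ enters the weights, the first factor and the final residual. We use a separate pilot for each of these three roles.

### 2.2. The estimator

The inputs are a bound $\bar s$ on $s$ and a sequence $\omega\to\infty$, which may grow arbitrarily slowly.

**Step 1 (main effects).** Put $\lambda=\sqrt{\log(ep)/m}+\log(ep)/m$. Accept a set $S'$ with $|S'|\le\bar s$ if

$$\frac{\{\mathrm{RSS}(S')-\mathrm{RSS}(S'\cup S'')\}/(2m|S''|)}{\mathrm{RSS}(S'\cup S'')/(n-2-2m|S'\cup S''|)}\le1+\omega^{1/4}\lambda \tag{3}$$

for every $S''$ disjoint from $S'$ with $1\le|S''|\le\bar s$. Let $\hat S$ be a smallest accepted set. The remaining steps use $\hat S$ in place of $S$.

**Step 2 (exposure).** Rescale $Y$ so that its usual residual variance estimate on $X_S$ equals $n$, and compute $Z$. If the exposure coordinate of $Z$ is at most $\omega^{1/4}$ in absolute value, drop the exposure, set $\hat J=\emptyset$, and return least squares on the selected main effects.

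**Step 3 (splitting).** Let $\pi_1=\dots=\pi_5=\pi=\min(\omega^{-1/8},1/10)$ and $\pi_0=1-5\pi$. With independent standard Gaussian vectors $g_0,\dots,g_5$, form

$$Z^{(k)}=Z+\Omega^{1/2}\Big(\pi_k^{-1/2}g_k-\sum_{l=0}^5\pi_l^{1/2}g_l\Big),\qquad k=0,\dots,5.$$

Put $\nu=\|\Omega\|/\pi$. To each fold $k\ge1$, add independent $N(0,\nu\,\mathrm{Id}-\Omega/\pi)$ noise. If $Z$ is Gaussian with covariance $\Omega$, the six folds are independent and have the mean of $Z$. Fold 0 has covariance $\Omega/\pi_0$, and the others have covariance $\nu\,\mathrm{Id}$.

**Step 4 (pilots and interactions).** Put $L=\log(es)$ and $h_j=U^{(1)}_j/\|U^{(1)}_j\|$. For $k=2,3,4$ and $j\in S$, compute

$$x_j^{(k)}=\frac{h_j^\top U_j^{(k)}}{\sqrt\nu},\qquad y_j^{(k)}=\frac{h_j^\top V_j^{(k)}}{\sqrt\nu},\qquad c_j^{(k)}=y_j^{(k)}f(x_j^{(k)}),$$

where $f(x)=\int_0^{\sqrt L}e^{-tx-t^2/2}\,dt$. Select $\hat J=\{j:|y_j^{(2)}|>\omega^{1/4}\sqrt L\}$. If $\hat J$ is empty, return least squares on the exposure and the selected main effects. Otherwise use $\hat J$ in place of $J$, and restrict the pilots to it.

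**Step 5 (one correction).** Let $\tilde W,\tilde B,\tilde\Delta,\tilde\Lambda$ be evaluated at $c^{(2)}$. Put

$$\tilde{\mathcal I}=\mathcal D(U^{(5)})^\top\tilde W\mathcal D(U^{(5)})-\nu\operatorname{diag}(\operatorname{tr}\tilde W_{jj})_{j\in J},\qquad \tilde G=\tilde B\mathcal D(U^{(5)}).$$

With $T$, $U$ and $R(\cdot)$ now computed from fold 0, define

$$\tilde\theta=P\{T-\tilde BR(c^{(3)})\},\qquad g(a)=\mathcal D(\tilde\theta)^\top\tilde WR(a)-E_0\{\mathcal D(\tilde\theta)^\top\tilde WR(a)\}.$$

Here $E_0$ holds the pilots fixed and takes $Z^{(0)}\sim N(0,\Omega/\pi_0)$, so it is a vector of known traces. The estimates are

$$\hat c=c^{(4)}+\tilde{\mathcal I}^{-1}g(c^{(4)}),\qquad \hat\phi=T-\tilde BR(c^{(4)})+\tilde G(\hat c-c^{(4)}),\qquad\hat\gamma=\hat c/\hat\beta_E. \tag{4}$$

For $\hat\psi=u^\top\hat\phi+v^\top\hat c$, the variance estimate is

$$\hat{\mathcal V}=u^\top\tilde\Delta u+\tilde\alpha^\top(\tilde{\mathcal I}+\tilde\Lambda)\tilde\alpha,\qquad\tilde\alpha=\tilde{\mathcal I}^{-1}(v+\tilde G^\top u),$$

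with $u$ expressed in the units of Step 2. Finally, undo the rescaling and set the unselected coefficients to zero. If any operation is undefined, return zero. The selected model obeys strong heredity.

## 3. Theory

The regularity conditions (C1) and (C2) are stated in Appendix A.1. They require bounded sparse eigenvalues, $|c_j|\le K$, and $s\le\bar s$ with $\bar s(m+\log(ep))=o(n)$. The signal conditions are

$$\min_{j\in S}M_j^2\ge\omega\log(ep),\qquad \min_{j\in J}c_j^2M_j^2\ge\omega\log(es),\qquad \beta_E=0\ \text{ or }\ \frac{n\beta_E^2}{\sigma^2}\ge\omega. \tag{5}$$

Limits are taken along arbitrary sequences of designs, parameters and deterministic nonzero contrasts. Write

$$N=\operatorname{diag}(\mu_j)_{j\in J},\qquad\mu=\min_{j\in J}\mu_j,\qquad M=\min_{j\in J}M_j,\qquad\tau^2=1+\frac m{\mu^2}=\frac{\mu^2}{M^2}.$$

**Lemma 1 (Pilot estimates).** *Assume (C1), (C2) and (5), and run Steps 3 and 4 with the true $S$, $J$ and $\sigma$. For $k=2,3,4$, we have $\|c^{(k)}-c\|_\infty=O_P(\omega^{-3/8})$. Moreover, simultaneously for all $b\in\mathbb R^J$,*

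$$E\big[\{b^\top(c^{(k)}-c)\}^2\mid Z^{(1)}\big]\le O_P(\omega^{1/4})\,\tau^2\|N^{-1}b\|^2. \tag{6}$$

The bound (6) includes the bias and contains no factor $q$.

**Theorem 1 (Model selection consistency).** *Under (C1), (C2) and (5), with probability tending to one, $\hat S=S$, $\hat J=J$, and the exposure is retained exactly when $\beta_E\ne0$.*

*Conversely, let $p\ge2$ and let the design satisfy (C1) with constant $\kappa$. For any $M_0>0$, every selector has error probability at least $1-(\kappa^2M_0^2+\log2)/\log p$ at some parameter with a single active covariate $j$ and $M_j=M_0$.*

If $J$ is empty, our estimator therefore equals ordinary least squares on the true linear model with probability tending to one. The main theorem concerns the remaining case.

**Theorem 2 (Asymptotic normality).** *Assume (C1), (C2), (5) and $J\neq\emptyset$. There is a set $\mathcal E$ of directions $(\theta_j/\mu_j)_{j\in J}$, of uniform probability at most $e^{-m}$ on the product of unit spheres, with the following property. Suppose that one of these conditions holds:*

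*(a) $M^2\ge\omega\min(m,q)$;*

*(b) the blocks $(\Psi_j,X_E\circ\Psi_j)$, $j\in S$, are mutually orthogonal after projecting out $\mathbf 1$ and $X_E$;*

*(c) $m\to\infty$ and the directions lie outside $\mathcal E$.*

*Then*

$$\frac{\hat\psi-\psi}{\sqrt{\mathcal V}}\xrightarrow{d}N(0,1),\qquad\frac{\hat{\mathcal V}}{\mathcal V}\xrightarrow{P}1$$

*for every contrast if $m=O(\mu^2)$, and for every contrast with $u=0$ if $\max_J\mu_j=O(\mu)$. The set $\mathcal E$ depends only on the design, $\omega$, $S$, $J$, $c$ and the norms $\mu_j$.*

**Corollary 1 (Oracle property).** *Assume (C1), (C2), (5), $J\ne\emptyset$ and $\mu^2\ge2\omega m$. Then selection is consistent and $(\hat\psi-\psi)/\sqrt{\mathcal V_0}\to N(0,1)$ for every contrast, with no exceptional directions. The same holds for every contrast of $\gamma_J$, with its Fisher variance.*

For fixed dimensions, fixed coefficients in the original units and a convergent Gram matrix, the signal conditions hold with $\omega=\log n$. The delta method then gives, for our estimator, the joint limit in Theorem 2 of Bhatnagar et al. (2023).

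The last result shows that the extra term in (2) is not a defect of the method. Fix $S$, a nonempty $J\subseteq S$, and $c^0$ with $K^{-1}\le|c_j^0|\le K/2$. Put $\Lambda^0=\Lambda(c^0)$. Let $t=t_n>0$ be such that

$$r:=\Big\{\frac{1+t}{mt^2}+\frac{\log(es)}m\Big\}^{1/4}\to0. \tag{7}$$

Let $b_0$ be any positive sequence, and let $C_0=C_0(\kappa,K)$ be sufficiently large. Define $\mathcal P$ as the set of parameters with supports $S,J$ that satisfy

$$\|c-c^0\|_\infty\le r,\quad(1-r)t\Lambda^0\preceq\mathcal I\preceq(1+r)t\Lambda^0,\quad\min_S\mu_j^2\ge tm/C_0,\quad|\beta_E|\ge b_0.$$

On $\mathcal P$, we have $\mu_j^2\asymp tm$ for $j\in J$.

**Theorem 3 (Minimax variance).** *Assume (C1) and (7). Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For $v\neq0$, put $\mathcal V_*=(1+1/t)\,v^\top(t\Lambda^0)^{-1}v$. Then*

$$\liminf_{n\to\infty}\ \inf_{\check\psi}\ \sup_{\mathcal P}E\,\ell\Big(\frac{\check\psi-v^\top c}{\sqrt{\mathcal V_*}}\Big)\ge E\,\ell(N(0,1)),$$

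*even for estimators that know $S$, $J$ and $\sigma$. If (C2), (5), and either (a) or (b) of Theorem 2 hold on $\mathcal P$, then $v^\top\hat c$ attains this bound.*

On $\mathcal P$, the ratio $\mathcal V_*/\mathcal V_0$ is $(1+o(1))(1+1/t)$. So the Fisher variance cannot be attained uniformly when $t$ is bounded.

## 4. Discussion

Under our assumptions, the oracle property does not require the signal-to-noise ratio to dominate the number of interactions. Its two requirements on the main effects have separate causes. Order $\log p$ is needed for selection, and our condition exceeds it by the arbitrarily slow factor $\omega$. The requirement $\mu^2\gg m$ is needed for the Fisher variance.

The results have several limitations. They concern the estimator (4), not the `sail` minimizer. They use Gaussian errors and an exact basis expansion, whereas the fixed-dimensional argument is phrased for a general regular likelihood. Step 1 is an exhaustive search, although the other steps take polynomial time and Theorem 2 holds with any consistent selector of $S$.

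When neither (a) nor (b) holds, we do not know whether the exceptional set can be removed, and we do not claim that the bound in Theorem 3 is attained.

## A. Proofs

### A.1. Regularity conditions

The constants $\kappa\ge1$ and $K\ge2$ are fixed.

**(C1)** We have $s\le\bar s$ and $\bar s\geq1$. For every $|S'|\le2\bar s$, the eigenvalues of $X_{S'}^\top X_{S'}/n$ lie in $[\kappa^{-1},\kappa]$.

**(C2)** We have $\bar s(m+\log(ep))=o(n)$ and $\|c\|_\infty\le K$.

Constants $C$ may depend on $\kappa$ and $K$. Matrix norms are operator norms unless marked $F$.

*Matrix bounds.* The map $Z\mapsto(T,R(a))$ and its inverse have norm at most $1+\|a\|_\infty$. Hence, for $\|a\|_\infty\le K+1$, the spectra of $W(a)$ and $\Delta(a)$ lie in $[C^{-1},C]$, and $\|B(a)\|\le C$. These three matrices are Lipschitz functions of $a$ in the supremum norm. Since $b^\top\Lambda b=\operatorname{tr}(WA_bP\Delta P^\top A_b)$, it follows that

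$$N^{-1}\mathcal IN^{-1}\asymp\mathrm{Id},\qquad\Lambda(a)\asymp m\,\mathrm{Id},\qquad\|\Lambda(a)-\Lambda\|\le Cm\|a-c\|_\infty. \tag{8}$$

*Reduction to known $S$ and $\sigma$.* Appendix A.3 proves $P(\hat S=S)\to1$ directly. It therefore suffices to analyze Steps 2–5 run with $S$.

The residual variance estimate $\hat\sigma^2$ is independent of the least squares coefficients. The law of $k=\sigma/\hat\sigma=1+O_P(n^{-1/2})$ does not depend on the parameters. Given $k$, the rescaled $Z$ has parameters $(k\phi,c)$ and covariance $k^2\Omega$. By Pinsker's inequality, replacing this covariance by $\Omega$ changes the law by $O_P(\sqrt{(1+sm)/n})=o_P(1)$ in total variation.

The change $(\phi,u)\mapsto(k\phi,u/k)$ preserves $\psi$ and the directions. It multiplies the three nonnegative terms of $\mathcal V$ by $k^{-2}$, $k^{-2}$ and $k^{-4}$. The signal conditions are used below only up to constant factors. We may thus take $\sigma$ as known, and the folds as independent with the laws given in Step 3.

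Throughout, $\delta=\omega^{-3/8}$. Note that $\nu\asymp\omega^{1/8}$, so $\nu/\sqrt\omega\asymp\delta$.

### A.2. Lemma 1 proof

Write $U^{(1)}_j=\theta_j+\sqrt\nu\,\xi_j$ and $z_j=h_j^\top\theta_j/\sqrt\nu$. Gaussian tail bounds give

$$\max_{j\in S}|\xi_j^\top\theta_j|/\mu_j=O_P(\sqrt L),\qquad\max_{j\in S}\|\xi_j\|=O_P(\sqrt{m+L}).$$

By (5), $\mu_j^2\ge\omega L\gg\nu L$. So, with probability tending to one, $\theta_j^\top U_j^{(1)}\ge\mu_j^2/2$ for all $j\in S$. Also $\|U_j^{(1)}\|\le O_P(\sqrt\nu)\sqrt{\mu_j^2+m}$ uniformly in $j$. Hence the $z_j$ are positive, and

$$\max_{j\in S}M_j/z_j=O_P(\nu),\qquad\max_{j\in S}\sqrt L/z_j=O_P(\delta). \tag{9}$$

Condition on fold 1, on the event $\min_jz_j\ge2\sqrt L$. Within fold $k$, the variables $x_j\sim N(z_j,1)$ and $y_j\sim N(c_jz_j,1)$ are all independent.

For $x>0$, the inequality $1-t^2/2\le e^{-t^2/2}\le1$ gives $0\le1-xf(x)\le e^{-x\sqrt L}+x^{-2}\le2x^{-2}$. Now

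$$c_j^{(k)}-c_j=(y_j-c_jx_j)f(x_j)-c_j\{1-x_jf(x_j)\}.$$

Both $\max_j|x_j-z_j|$ and $\max_j|y_j-c_jx_j|$ are $O_P(\sqrt L)$. So (9) proves the supremum norm bound.

Next let $x\sim N(z,1)$ with $z\ge2\sqrt L$. The Gaussian moment generating function gives $Ef(x)=(1-e^{-z\sqrt L})/z$. On $[0,\sqrt L]^2$ we have $tt'\le z(t+t')/2$. Integrating over this square,

$$Ef(x)^2=\iint e^{-z(t+t')+tt'}\,dt\,dt'\le\frac4{z^2},\qquad\operatorname{Var}f(x)=\iint e^{-z(t+t')}(e^{tt'}-1)\,dt\,dt'\le\frac{16}{z^4}.$$

Therefore $\operatorname{Var}c_j^{(k)}=Ef(x_j)^2+c_j^2z_j^2\operatorname{Var}f(x_j)\le C/z_j^2$.

The bias of $c_j^{(k)}$ has absolute value $|c_j|e^{-z_j\sqrt L}\le Ke^{-L}/z_j\le K/(sz_j)$. Use independence for the variance and the Cauchy–Schwarz inequality for the bias. The left side of (6) is then at most $C\sum_jb_j^2/z_j^2$. Finally apply (9) and $M_j^{-2}\le\tau^2/\mu_j^2$. ∎

### A.3. Theorem 1 proof

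We use the following bounds (Birgé, 2001, Lemma 8.1). If $X$ is chi-squared with $d$ degrees of freedom and noncentrality $\eta$, then each of the events

$$X>d+\eta+2\sqrt{(d+2\eta)x}+2x,\qquad X<d+\eta-2\sqrt{(d+2\eta)x}$$

has probability at most $e^{-x}$. The lower threshold is at least $d+\eta/2-2\sqrt{dx}-4x$.

Consider two families of pairs $(S',S'')$, and write $k=|S''|$.

- In the first, $S'=S$. There are at most $p^k$ pairs.
- In the second, $S'\ne S$, $|S'|\le s$ and $S''=S\setminus S'$. Since $|S'\setminus S|\le k$, there are at most $(ep)^{2k}$ pairs.

Apply the tail bounds to both sums of squares in (3), with $x=ak\log(ep)$ for a fixed $a\ge3$. They hold for all these pairs with probability at least $1-Ce^{-a}$.

In both families $S'\cup S''\supseteq S$, so the denominator is central. By (C2), for large $n$ its ratio to $\sigma^2$ differs from 1 by at most $C_a\sqrt{k\log(ep)/n}\le\min(1/2,C_a\lambda)$.

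In the first family the numerator is also central. The ratio in (3) is then at most $1+C_a\lambda$, so $S$ is accepted.

In the second family, (C1) and (5) bound the noncentrality below by

$$\kappa^{-1}\sum_{j\in S''}\mu_j^2\ge k\sqrt\omega\,m\lambda/(2\kappa).$$

The ratio is then at least $1+(\sqrt\omega/C-C_a)\lambda$, so $S'$ is rejected. Letting $n\to\infty$ and then $a\to\infty$ gives $P(\hat S=S)\to1$.

The exposure coordinate of $Z$ is $\beta_E+O_P(1)$, so Step 2 is correct with probability tending to one. By (5) and (9), $\min_J|c_j|z_j/(\omega^{1/4}\sqrt L)\to\infty$ in probability. Since $\max_S|y_j^{(2)}-c_jz_j|=O_P(\sqrt L)$, we obtain $P(\hat J=J)\to1$.

For the converse, let $\mu_0$ solve $\mu_0^4/(\mu_0^2+m)=M_0^2$. Let $P_0$ be the law of $Y$ with mean zero. Let $P_j$ be the mixture in which $\theta_j=\mu_0e/\sqrt m$, for a uniform sign vector $e$, and all other coefficients vanish.

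Convexity gives $\mathrm{KL}(P_j,P_0)\le\kappa\mu_0^2/2$. With an independent copy $e'$, comparison with the chi-squared divergence gives

$$\mathrm{KL}(P_j,P_0)\le\log E\exp\Big\{\frac{\mu_0^2}{mn}e^\top\Psi_j^\top\Psi_je'\Big\}\le\frac{\kappa^2\mu_0^4}{2m}.$$

The smaller bound is at most $\kappa^2M_0^2$. Fano's inequality completes the proof. ∎

### A.4. Two random matrix bounds

For a matrix $F$ with $sm$ rows, let $F_j$ denote its $j$th block of $m$ rows.

**Lemma 2.** *Let $\xi,\xi'\in\mathbb R^{sm}$ be jointly centered Gaussian, each with covariance at most $\mathrm{Id}$. Let $F$ and $Q$ be fixed matrices of sizes $sm\times q$ and $sm\times sm$, with norms at most 1. Then*

$$\|\mathcal D(\xi)^\top F\|=O_P\Big(\min\big\{\sqrt{m+L},\ \sqrt q,\ \sqrt L\,(1+\max_{j\in J}\|F_j\|_F)\big\}\Big), \tag{10}$$

$$\|\mathcal D(\xi)^\top Q\mathcal D(\xi')-E\{\mathcal D(\xi)^\top Q\mathcal D(\xi')\}\|=O_P(\sqrt{mL}+L). \tag{11}$$

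*Proof.* The first bound in (10) follows from $\|\mathcal D(\xi)\|=\max_J\|\xi_j\|$. For unit vectors $a,b$, the Gaussian variable $\xi^\top A_aFb$ has variance at most 1. A union bound over two $1/4$-nets of size at most $9^q$ gives the second bound.

For $q\times q$ matrices $B_i$ and independent standard normal $g_i$, Theorem 4.1.1 of Tropp (2015) states that

$$E\Big\|\sum_i g_iB_i\Big\|\le\sqrt{2\log(2q)}\,\max\Big\{\Big\|\sum_i B_iB_i^\top\Big\|,\Big\|\sum_i B_i^\top B_i\Big\|\Big\}^{1/2}.$$

By Jensen's inequality, adding independent noise to make $\xi$ standard can only increase the expected norm. Hence, for any $F$,

$$E\|\mathcal D(\xi)^\top F\|\le C\sqrt L\max\{\|F\|,\max_J\|F_j\|_F\}. \tag{12}$$

This gives the third bound.

For (11), write the uncentered matrix as $H(g,g)$, with $H$ bilinear and $g$ standard Gaussian. Let $g'$ be an independent copy, and put $x=(g+g')/\sqrt2$ and $y=(g-g')/\sqrt2$. Then

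$$E\|H(g,g)-EH(g,g)\|\le E\|H(g,g)-H(g',g')\|=E\|H(x,y)+H(y,x)\|.$$

By Jensen's inequality again, it suffices to bound $E\|\mathcal D(x)^\top Q\mathcal D(y)\|$ for independent standard $x,y\in\mathbb R^{sm}$.

Apply (12) given $y$, with $F=Q\mathcal D(y)$. We have $\|F\|\le\max_j\|y_j\|$. Each $\|F_j\|_F$ is a 1-Lipschitz function of $y$ with second moment at most $\|Q_j\|_F^2\le m$. By Gaussian concentration, the maximum in (12) has expectation at most $C\sqrt{m+L}$. ∎

We also use the elementary bound $E\|\mathcal D(\xi)^\top y\|^2\le\|\operatorname{Cov}\xi\|\,\|y\|^2$, valid for centered $\xi$ and fixed $y$.

### A.5. Theorem 2 proof

By Theorem 1, we may run Step 5 with the true $J$. Put $F=\mathcal D(\theta)N^{-1}$, which has orthonormal columns. Scale the contrast so that $\|u\|^2+\|N^{-1}v\|^2=1$. Since $N^{-1}w=N^{-1}v+F^\top B^\top u$, (8) gives

$$\mathcal V_0\asymp\|u\|^2+\|N^{-1}w\|^2\asymp1,\qquad\|N\alpha\|\le C,\qquad\alpha^\top\Lambda\alpha\le Cm/\mu^2. \tag{13}$$

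If $m=O(\mu^2)$, this shows that $\mathcal V\asymp\tau^2$. If $u=0$ and $\max_J\mu_j=O(\mu)$, then $\|\alpha\|\asymp1/\mu$, and again $\mathcal V\asymp\tau^2$. Terms of order $o_P(\tau)$ are therefore negligible.

**Part 1: alignment with the design.** Define

$$\Gamma(a)=\max_{j\in J}\big\{\|(W(a)F)_j\|_F^2+\|(PB(a)F)_j\|_F^2\big\}.$$

For $\|a\|_\infty\le K+1$, we always have $\Gamma(a)\le C\min(m,q)$, because these $m\times q$ blocks have bounded norm. In case (b), $W(a)$ and $PB(a)$ are block diagonal, so $\Gamma(a)\le C$.

We now construct $\mathcal E$. If $m\le\log(ep)$, then (5) implies (a), and we take $\mathcal E=\emptyset$. Otherwise $q\le e^m$. Draw the directions $\bar\theta_k=\theta_k/\mu_k$ independently and uniformly.

For fixed $a$ and $j$, the expression in braces equals $\sum_k\bar\theta_k^\top Q_k\bar\theta_k$, where $0\preceq Q_k\preceq C\,\mathrm{Id}$ and $\sum_k\operatorname{tr}Q_k\le Cm$. A standard Gaussian $g\in\mathbb R^m$ has independent length and direction. Jensen's inequality therefore gives, for a small constant $\epsilon>0$,

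$$E\exp(\epsilon m\bar\theta_k^\top Q_k\bar\theta_k)\le E\exp(\epsilon g^\top Q_kg)\le\exp(2\epsilon\operatorname{tr}Q_k).$$

Markov's inequality and a union bound over $j$ show that $\Gamma(a)>C_1$ has probability at most $e^{-2m}$, for a large constant $C_1$.

The pilot folds have isotropic noise. By rotation invariance within each block, the law of $c^{(2)}$ does not depend on the directions. This remains true after averaging over the scale factor in Appendix A.1. Let $\mathcal E$ be the set of directions for which

$$P\{\|c^{(2)}\|_\infty\le K+1,\ \Gamma(c^{(2)})>C_1\}>e^{-m}.$$

By Fubini's theorem and Markov's inequality, $\mathcal E$ has measure at most $e^{-m}$.

Thus $\Gamma(c^{(2)})=O_P(1)$ in cases (b) and (c). Recall that $M^2\ge\omega L$. Use the first two bounds of (10) in case (a), and the third in cases (b) and (c). In all cases,

$$\Gamma(c^{(2)})=O_P(M^2/\omega),\qquad\|\mathcal D(\xi)^\top\tilde WF\|=O_P(M/\sqrt\omega). \tag{14}$$

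The second bound holds for any $\xi$ that, given folds 1–3, is centered Gaussian with bounded covariance.

**Part 2: the information estimate.** Lemma 1 gives $\|\tilde W-W\|+\|\tilde B-B\|=O_P(\delta)$. Expand $U^{(5)}$ about $\theta$. Apply (14) to the linear terms and (11) to the centered quadratic term. Since $M\le\min(\mu,\mu^2/\sqrt m)$,

$$\|N^{-1}(\tilde{\mathcal I}-\mathcal I)N^{-1}\|=O_P\Big(\delta+\frac{\sqrt\nu\,M}{\sqrt\omega\,\mu}+\frac{\nu(\sqrt{mL}+L)}{\mu^2}\Big)=O_P(\delta). \tag{15}$$

Also,

$$N^{-1}(\tilde G-G)^\top u=F^\top(\tilde B-B)^\top u+N^{-1}\mathcal D(U^{(5)}-\theta)^\top\tilde B^\top u \tag{16}$$

has norm $O_P(\delta+\sqrt\nu/\mu)=O_P(\delta)$. With (8), these bounds show that $\tilde{\mathcal I}$ is invertible with probability tending to one, and that

$$\|N(\tilde\alpha-\alpha)\|=O_P(\delta). \tag{17}$$

**Part 3: the first factor of the score.** Let $\xi$ be the noise in fold 0, and put $R=R(c)$ and $\zeta=T-BR-\phi$. The vectors $R$ and $\zeta$ are independent and centered, with covariances $W^{-1}/\pi_0$ and $\Delta/\pi_0$. We can write

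$$\tilde\theta=\theta+e+\tilde\zeta,\qquad e=P\tilde B\mathcal D(\theta)(c^{(3)}-c).$$

Given the pilots, $\tilde\zeta$ is a linear function of $\xi$. Its matrix differs from that of $P\zeta$ by $O_P(\delta)$ in norm.

The vector $\tilde\alpha$ depends only on folds 1, 2 and 5. Condition on these folds and apply (6) to each coordinate of $e$. For $\eta=\mathcal D(e)\tilde\alpha$, this gives

$$E\|\eta\|^2=\sum_{j\in J}\tilde\alpha_j^2E\|e_j\|^2\le O_P(\omega^{1/4})\,\tau^2\,\Gamma(c^{(2)})\,\|\tilde\alpha\|^2=O_P(\delta^2).$$

The last step uses (14), $\|\tilde\alpha\|=O_P(1/\mu)$ and $\tau M=\mu$. Hence $\|\eta\|=O_P(\delta)$.

**Part 4: the remainder.** The score is affine: $g(a)=g(c)-H(a-c)$, where

$$H=\mathcal D(\tilde\theta)^\top\tilde W\mathcal D(U)-E_0\{\mathcal D(\tilde\theta)^\top\tilde W\mathcal D(U)\}.$$

Substituting in (4) gives the exact identity

$$\hat\psi-\psi=u^\top(T-\tilde BR-\phi)+\tilde\alpha^\top g(c)+b^\top(c^{(4)}-c), \tag{18}$$

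where $b=v+\mathcal D(U)^\top\tilde B^\top u-H^\top\tilde\alpha$.

Let $H_1=H-\mathcal D(e)^\top\tilde W\mathcal D(U)$. Apply the expansion used for (15) to the noises $\tilde\zeta$ and $U-\theta$. It gives $\|N^{-1}(H_1-\mathcal I)N^{-1}\|=O_P(\delta)$. Since $\mathcal I\alpha=v+G^\top u$,

$$b=\{\tilde B\mathcal D(U)-G\}^\top u-\mathcal I(\tilde\alpha-\alpha)-(H_1-\mathcal I)^\top\tilde\alpha-\mathcal D(U)^\top\tilde W\eta.$$

After multiplication by $N^{-1}$, each term has norm $O_P(\delta)$. For the first term, argue as in (16). For the second and third, use (8), (17) and the bound on $H_1$. The last has second moment at most $C\|\eta\|^2$ given the pilots.

The vector $b$ does not involve fold 4. Conditioning on all other folds and applying (6), we obtain

$$b^\top(c^{(4)}-c)=O_P(\omega^{1/8}\tau\delta)=O_P(\omega^{-1/4}\tau). \tag{19}$$

**Part 5: the leading term.** The first term in (18) is $u^\top\zeta+O_P(\delta)$. With the expectation taken given the pilots, the second is

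$$\{\mathcal D(\theta)\tilde\alpha+\eta\}^\top\tilde WR+\big\{\tilde\zeta^\top A_{\tilde\alpha}\tilde WR-E(\tilde\zeta^\top A_{\tilde\alpha}\tilde WR)\big\}.$$

By (17) and Part 3, its linear part is $\theta^\top A_\alpha WR+O_P(\delta)$.

Compare its quadratic part with $(P\zeta)^\top A_\alpha WR$, which has mean zero. Since $\|A_a\|_F=\sqrt m\|a\|$, the matrices of these two forms in $\xi$ differ by $O_P(\delta\sqrt m/\mu)$ in Frobenius norm. The centered forms therefore differ by $O_P(\delta\tau)$. Together with (19), this yields

$$\hat\psi-\psi=u^\top\zeta+(\theta+P\zeta)^\top A_\alpha WR+o_P(\tau). \tag{20}$$

Given $\zeta$, the second term is centered Gaussian with variance $Q=\|W^{1/2}A_\alpha(\theta+P\zeta)\|^2/\pi_0$. We have $EQ=\alpha^\top(\mathcal I+\Lambda)\alpha+o(\tau^2)$, and

$$\operatorname{Var}Q\le C\|\alpha\|_\infty^2(\|N\alpha\|^2+m\|\alpha\|^2)\le C\tau^2/\mu^2=o(\tau^4).$$

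After division by $\sqrt{\mathcal V}$, the sum of the two leading terms in (20) has characteristic function

$$E\exp\Big\{\frac{ix\,u^\top\zeta}{\sqrt{\mathcal V}}-\frac{x^2Q}{2\mathcal V}\Big\}\longrightarrow e^{-x^2/2}.$$

Finally, Lemma 1, (8), (15) and (17) give $\hat{\mathcal V}-\mathcal V=O_P(\delta\tau^2)$. ∎

### A.6. Corollary 1 proof

The assumption gives $M^2\ge\mu^2/2\ge\omega m$, so case (a) applies. By (13), $\mathcal V/\mathcal V_0\to1$. For $\gamma_J$, use the identity

$$v^\top(\hat\gamma-\gamma)=\frac{\beta_E}{\hat\beta_E}\Big\{\frac{v^\top(\hat c-c)}{\beta_E}-\frac{v^\top c}{\beta_E^2}(\hat\beta_E-\beta_E)\Big\}.$$

The braces contain the error of a deterministic contrast whose Fisher variance is that of $v^\top\gamma$. Theorem 2 gives $\hat\beta_E-\beta_E=O_P(1)$, while $|\beta_E|\ge\sqrt\omega$. The leading factor therefore tends to one. ∎

### A.7. Theorem 3 proof

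With $S$ and $\sigma$ known, $Z$ is sufficient. In this proof $W,B,\Delta$ are evaluated at $c^0$. Put $R=R(c^0)$ and $D=T-BR$. Define

$$\rho=\frac t{1+t},\qquad\Lambda_t=\frac{t^2}{1+t}\Lambda^0,\qquad d=\frac{\Lambda_t^{-1}v}{\sqrt{\mathcal V_*}}.$$

Then $d^\top\Lambda_td=1$, $v^\top d=\sqrt{\mathcal V_*}$, and $\|d\|^2\asymp(1+t)/(mt^2)\to0$.

*The priors.* For fixed $h\in\mathbb R$, set $c=c^0+hd$. The means of $R$ and $D$ are $hA_d\theta$ and $\chi=\phi-hBA_d\theta$. For large $n$, the map $\phi\mapsto\chi$ is invertible, with $\theta=(\mathrm{Id}-hPBA_d)^{-1}P\chi$. Give $\chi$ the prior $N(\phi^0,t\Delta)$, where only the exposure coordinate of $\phi^0$ is nonzero.

Under this prior, $\theta$ is centered Gaussian with covariance $(1+O(\|d\|))\,tP\Delta P^\top$ in the positive semidefinite order. By (8) and (11),

$$\|\mathcal I-t\Lambda^0\|=tm\,O_P\big(\|d\|+\sqrt{L/m}\big)=o_P(rtm).$$

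Since $L=o(m)$, chi-squared lower tails give $\min_S\mu_j^2\ge tm/C_0$ with probability tending to one. Taking the exposure coordinate of $\phi^0$ large enough ensures $|\beta_E|\ge b_0$ with probability tending to one. Each prior thus gives $\mathcal P$ probability $1-o(1)$.

*The mixtures.* Let $P_h$ be the marginal law of $(D,R)$. Under $P_h$, we have $D\sim N(\phi^0,(1+t)\Delta)$. With $K_h=hA_d(\mathrm{Id}-hPBA_d)^{-1}$, Gaussian conditioning gives

$$R\mid D\sim N\big(\rho K_hPD,\ W^{-1}+\rho K_hP\Delta P^\top K_h^\top\big).$$

Let $Q_h$ have the same law for $D$, and $R\mid D\sim N(hy,W^{-1})$ with $y=\rho A_dPD$. Both $\|K_h-hA_d\|_F$ and $\|K_hP\Delta P^\top K_h^\top\|_F$ are $O(\sqrt m\|d\|^2)$. The formula for Gaussian relative entropy yields

$$\mathrm{KL}(P_h,Q_h)=O\big(\rho^2(1+t)m\|d\|^4\big)=O(\|d\|^2)\to0.$$

Moreover,

$$\log\frac{dQ_h}{dQ_0}=h\,y^\top WR-\frac{h^2}2\,y^\top Wy.$$

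The variable $y^\top Wy$ has mean $d^\top\Lambda_td=1$ and variance $O(1/m)$. Under $Q_0$, given $D$, the variable $y^\top WR$ is $N(0,y^\top Wy)$. Hence $(Q_h)$ is locally asymptotically normal with information 1.

For such a family, the Hájek–Le Cam theorem states that any estimators $\check h$ satisfy

$$\sup_{H\text{ finite}}\liminf_n\max_{h\in H}E_{Q_h}\ell(\check h-h)\ge E\,\ell(N(0,1))$$

(van der Vaart and Wellner, 1996, Theorem 3.11.5). Apply it to $\check h=(\check\psi-v^\top c^0)/\sqrt{\mathcal V_*}$. Since $\ell$ is bounded, replacing $Q_h$ by $P_h$ and restricting the priors to $\mathcal P$ changes each risk by $o(1)$. This proves the lower bound.

*Attainment.* On $\mathcal P$, the $\mu_j$ with $j\in J$ have the same order. By (8), $\mathcal V/\mathcal V_*\to1$ uniformly for $u=0$. Under the additional assumptions, Theorem 2 applies along every sequence in $\mathcal P$. The maximal risk of $v^\top\hat c$ therefore converges to $E\,\ell(N(0,1))$. ∎
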